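# The Sample-Complexity of Agnostic KWIK Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how often a knows-what-it-knows (KWIK) learner must abstain when its hypothesis class approximates the truth only to within $D$ and every prediction must be accurate to $2D+\epsilon$. For $N$ hypotheses and noisy labels the answer is $\Theta(N\epsilon^{-2}\log\frac1\delta)$, where the previous bound was quadratic in $N$. If $D$ is unknown the answer is $\Theta(N\epsilon^{-3}\log\frac1\delta)$. For linear functions in $d$ dimensions it has order $\epsilon^{-(d+1)/2}$ without noise and, up to a logarithm, $\epsilon^{-(d+5)/2}$ with noise. The previous exponents were $d$ and $2d+2$. The last result uses a reduction from noisy to noise-free learning that holds for every compact class.

## 1 Introduction

KWIK learning (Li et al., 2008) is online regression in which mistakes are forbidden. On each input the learner either predicts accurately or abstains, and it sees a noisy label only when it abstains. Its sample-complexity is the number of abstentions. The inputs may be chosen adversarially, which is why KWIK learners can serve as model learners in reinforcement learning.

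Most results assume that some hypothesis is exactly right. Szita and Szepesvári (2011) introduced the agnostic version, in which some hypothesis is within a known distance $D$ of the truth and predictions must be accurate to $rD+\epsilon$. They showed that this suffices for approximate reinforcement learning and that $r=2$ is the best possible factor. Their bounds, however, were far larger than in the realisable case. They proved that linear classes need exponentially many abstentions in the dimension, but the true rates remained open.

We give matching upper and lower bounds. The table shows them for $r=2$, with $D$ and $d$ held fixed.

| Class | Szita and Szepesvári | This paper |
|---|---|---|
| $N$ hypotheses, noisy | $O(N^2\epsilon^{-2}\log\frac N\delta)$ | $\Theta(N\epsilon^{-2}\log\frac1\delta)$ |
| $N$ hypotheses, noisy, $D$ unknown | none | $\Theta(N\epsilon^{-3}\log\frac1\delta)$ |
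| Linear, noise-free | $O(\epsilon^{-d})$ | $\Theta(\epsilon^{-(d+1)/2})$ |
| Linear, noisy | $\tilde O(\epsilon^{-(2d+2)})$ | $\tilde\Theta(\epsilon^{-(d+5)/2})$ |

We also show that for every compact real-valued class, noise multiplies the sample-complexity by only $O(\epsilon^{-2}\log\frac N\delta)$, at the price of changing $D$ and the accuracy by $O(\epsilon)$. Here $N$ is the size of an $\epsilon$-cover. Classes without finite covers cannot be learned.

**Related work.** The central idea comes from the MERL algorithm of Lattimore, Hutter and Sunehag (2013) for general reinforcement learning. Since histories never repeat, MERL cannot estimate anything at a particular history. It takes the two models that disagree most, charges the upper one its prediction minus the outcome, and charges the lower one the outcome minus its prediction. Each model keeps one account across all its opponents. We use the fact that the two charges add up to the disagreement whatever the outcome is, so the argument makes progress even when no model is true.

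For $D=0$, Diuk et al. (2009) gave the bound $O(N\epsilon^{-2}\log\frac N\delta)$. Theorem 1 shows that the $\log N$ is unnecessary there too. For misspecified linear models, Du et al. (2020) and Lattimore et al. (2020) showed that factors much below $\sqrt d$ require exponentially many queries, and the latter attain order $\sqrt d$ when the learner chooses the inputs. Amortila et al. (2024) obtain a constant factor under covariate shift by comparing hypotheses only where they disagree.

Several tools are borrowed.

- Duality was used to reach factor 2 in density estimation by Bousquet et al. (2019), and was combined with multiplicative weights by Kale et al. (2026).
- Our surrogate labels are a form of defensive forecasting (Vovk et al., 2005), close to the estimator for imprecise models of Appel and Kosoy (2025).
- Chains, and the splitting of a run into chains, adapt the eluder dimension of Russo and Van Roy (2013).
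- Pairing a cap of a convex body with a cap of its polar is a technique from polytope approximation (Arya et al., 2012; Naszódi et al., 2020).
- Lemma 12 combines tensor powers (Alon, 2009; Barvinok, 2014) with a determinant argument of the kind used by Woodruff and Yasuda (2022).

## 2 Notation

**General.** Logarithms are natural, and $c,C$ are positive universal constants that may change between statements. Throughout, $0<\epsilon\le1$, $0<\delta\le2^{-8}$ and $L:=\log\frac1\delta$. Labels lie in a real normed space $V$ of finite dimension $q$, with dual norm $\|\cdot\|_*$. All balls are closed.

**Targets and learners.** Let $\mathcal X$ be a set of inputs. The target $g$ and the hypotheses $h\in\mathcal H$ map $\mathcal X$ to the unit ball of $V$. We write $\|h-g\|_\infty:=\sup_x\|h(x)-g(x)\|$, and call $g$ *$D$-close* if $\|h-g\|_\infty\le D$ for some $h\in\mathcal H$.

At time-step $t$ an adversary chooses $x_t$, knowing the past. The learner predicts a point of $V$ or abstains. If it abstains, it receives a label $y_t$ in the unit ball whose conditional mean, given everything so far, is $g(x_t)$. In the *noise-free* case $y_t=g(x_t)$.

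**Sample-complexity.** A learner has *accuracy $A$ and bound $B$* on a set of targets if the following holds for each such target, each adversary and each noise law. With probability at least $1-\delta$, every prediction is within $A$ of $g(x_t)$ and there are at most $B$ abstentions.

## 3 Finite Case

A *model* is a triple $(h_i,D_i,\epsilon_i)$ consisting of a hypothesis, a radius $D_i\ge0$ and a slack $\epsilon_i\in(0,1]$. It is *correct* if $\|h_i-g\|_\infty\le D_i$. The algorithm keeps a set $\mathcal M$ of surviving models. Allowing different radii will let it handle unknown $D$.

**Predicting and abstaining.** On input $x$, each survivor contributes the ball of radius $D_i+\epsilon_i$ around $h_i(x)$. If these balls have a common point, the algorithm predicts it. Otherwise it abstains, and Lemma 17 in the Appendix supplies dual vectors $(\phi_i)_{i\in\mathcal M}$ with

$$\sum_i\phi_i=0,\qquad \max_i\|\phi_i\|_*=1,\qquad \sum_i\langle\phi_i,h_i(x)\rangle>\sum_i\|\phi_i\|_*(D_i+\epsilon_i).\tag{1}$$

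**Test statistics.** After seeing the label $y$, the algorithm charges model $i$ the amount

$$X_i:=\langle\phi_i,h_i(x)-y\rangle-\|\phi_i\|_*(D_i+\epsilon_i/2).$$

When $V=\mathbb R$, two of the intervals are disjoint, and we may take $\phi=1$ for the upper one and $\phi=-1$ for the lower one. The charges are then those of MERL, less an allowance for approximation error. In other norms more than two models may be needed.

**Algorithm 1**

1. Let $\mathcal M$ contain all models and set $S_i:=0$ for each.
2. On input $x$, predict a common point of the survivors' balls if there is one. If $\mathcal M$ is empty, predict anything.
3. Otherwise choose $(\phi_i)$ satisfying (1), abstain, and add $X_i$ to $S_i$ for every $i\in\mathcal M$.
4. Remove each $i$ with $S_i\ge L/\epsilon_i$ from $\mathcal M$ and return to line 2.

**Analysis.** Let $|\mathcal H|=N$. Neither of the following bounds depends on $V$.

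**Theorem 1.** *For every $D\ge0$ there is a learner with accuracy $2D+\epsilon$ and bound $3NL/\epsilon^2$ on the $D$-close targets.*

**Theorem 2.** *For every $r\in[2,3]$ there is a learner that, on every target $g$, has accuracy $r\min_{h\in\mathcal H}\|h-g\|_\infty+\epsilon$ and bound*

$$\frac{280\,NL}{\epsilon^2(\epsilon+r-2)}.$$

Both theorems rest on two properties of Algorithm 1.

**Lemma 3.** *If model $i$ is correct, then with probability at least $1-\delta$ it is never removed and every prediction has error at most $2D_i+\epsilon_i$.*

**Lemma 4.** *On every run there are at most $\frac{2(L+2)}{\min_i\epsilon_i}\sum_i\frac1{\epsilon_i}$ abstentions.*

**Proof of Theorem 1.** Use the models $(h,D,\epsilon)$ for $h\in\mathcal H$. Apply Lemma 3 to one correct model, and Lemma 4 with $L+2\le1.4L$. ∎

**Proof of Theorem 2.** Put $D_0:=0$ and

$$\epsilon_j:=\frac{\epsilon+(r-2)D_{j-1}}3,\qquad D_j:=D_{j-1}+\epsilon_j,$$

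stopping at the first $J$ with $D_J\ge2$. Use the models $(h,D_j,\epsilon_j)$ for $h\in\mathcal H$ and $1\le j\le J$. Every slack lies in $[\epsilon/3,1]$, so $J\le7/\epsilon$.

Let $D^*:=\min_h\|h-g\|_\infty\le2$, and let $j\ge1$ be least with $D_j\ge D^*$. Some model of level $j$ is correct, so Lemma 3 gives accuracy

$$2D_j+\epsilon_j=2D_{j-1}+3\epsilon_j=rD_{j-1}+\epsilon\le rD^*+\epsilon.$$

Since $\epsilon_{j+1}=(1+\frac{r-2}3)\epsilon_j$,

$$\sum_{j=1}^J\frac1{\epsilon_j}\le\frac3\epsilon\min\Big\{\frac7\epsilon,\frac4{r-2}\Big\}\le\frac{33}{\epsilon(\epsilon+r-2)}.$$

Lemma 4 now gives the bound. ∎

**Proof of Lemma 3.** Correctness implies $X_i\le\langle\phi_i,g(x)-y\rangle-\|\phi_i\|_*\epsilon_i/2$. By Lemma 16 with $\lambda=\epsilon_i$, with probability at least $1-\delta$ we have $S_i<L/\epsilon_i$ at all times. While $i$ survives, every prediction is within $D_i+\epsilon_i$ of $h_i(x)$, which is within $D_i$ of $g(x)$. ∎

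**Proof of Lemma 4.** At each abstention,

$$\sum_{i\in\mathcal M}X_i\overset{(a)}=\sum_{i\in\mathcal M}\Big(\langle\phi_i,h_i(x)\rangle-\|\phi_i\|_*\big(D_i+\tfrac{\epsilon_i}2\big)\Big)\overset{(b)}>\sum_{i\in\mathcal M}\|\phi_i\|_*\frac{\epsilon_i}2\overset{(c)}\ge\frac{\min_i\epsilon_i}2.$$

In (a) the label cancels because $\sum_i\phi_i=0$. Step (b) is the inequality in (1), and (c) is its normalisation.

A single charge is at most 2, and an account stops changing when its model is removed. Hence $S_i\le L/\epsilon_i+2\le(L+2)/\epsilon_i$ at all times. Summing over $i$ and comparing with the increase per abstention proves the claim. ∎

## 4 Compact Case

Call $\mathcal H$ *compact* if, for every $\epsilon$, it has a finite $\epsilon$-cover $\mathcal F\subseteq\mathcal H$ in $\|\cdot\|_\infty$. We do not require $\mathcal H$ to be closed. Theorem 1 can be applied to a cover, but it then pays for every element separately. In this section the size of the cover enters only through its logarithm.

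**Chains.** Given a sequence $(x_1,p_1),\dots,(x_n,p_n)$ in $\mathcal X\times V$, let

$$\mathcal H_t:=\{h\in\mathcal H:\|h(x_s)-p_s\|\le D\text{ for all }s<t\}.$$

The sequence is a *$(D,R)$-chain* if for no $t\le n$ does a ball of radius $R$ contain $\{h(x_t):h\in\mathcal H_t\}$. Let $\Lambda(D,R)$ be the supremum of the lengths of such chains. This is the noise-free sample-complexity.

**Lemma 5.** *Without noise, some deterministic learner has accuracy $D+R$ and bound $\Lambda(D,R)$ on the $D$-close targets. If $R\ge D$ and all hypotheses take values of norm at most $1-D$, then no deterministic learner with this accuracy has a smaller bound.*

**Proof.** Keep the hypotheses that are within $D$ of every observed label. If a ball of radius $R$ contains their values at the current input, predict its centre, and otherwise abstain. Predictions have error at most $D+R$, and the abstentions form a chain.

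Conversely, present a chain with labels $p_s$. Its inputs are distinct because $R\ge D$. Suppose the learner predicts $v$ at time $t$, and choose $h\in\mathcal H_t$ with $\|h(x_t)-v\|>R$. Let $g(x_s):=p_s$ for $s<t$, let $g(x_t)$ be $h(x_t)$ moved a distance $D$ directly away from $v$, and let $g:=h$ elsewhere. This target is $D$-close and the error exceeds $D+R$. So the learner abstains throughout, and since $\mathcal H_n$ is non-empty, it does so on some $D$-close target. ∎

**Theorem 6.** *Let $\mathcal H$ have an $\epsilon$-cover of size $N$. For all $D,R\ge0$ there is a learner for noisy labels that, on the $D$-close targets, has accuracy $D+R+\epsilon$ and bound*

$$\frac{145\,q\log(N/\delta)}{\epsilon^2}\;\Lambda(D+2\epsilon,R).$$

**Surrogate labels.** Noise cannot be averaged away, because an input may occur only once. Instead we manufacture a surrogate label $p$ at each abstention. It need not be within $\epsilon$ of $g(x)$. All we need is that it is rarely much further than $D$ from the best hypothesis.

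Let $\mathcal F$ be the cover and $b:=D+2\epsilon$. Say that $f\in\mathcal F$ *misses* an abstention if $\|f(x)-p\|>b$. Given positive weights $(w_f)_{f\in\mathcal F}$, Lemma 18 provides $p$ with $\|p\|\le2$ and dual vectors with $\|\phi_f\|_*\le1$ such that

$$\sum_fw_f\phi_f=0,\qquad\langle\phi_f,f(x)-p\rangle\ge b\|\phi_f\|_*,\qquad\|\phi_f\|_*=1\text{ if }f\text{ misses}.\tag{2}$$

On the real line, $p$ is a point where the hypotheses far above it and those far below it have equal weight. The label will again cancel, now between two groups of models.

**Algorithm 2**

1. Set $\mathcal M:=\mathcal F$, $w_f:=1$, $\eta:=\epsilon/36$ and $m_{\max}:=72\epsilon^{-2}\log(N/\delta)$.
2. On input $x$, if a ball of radius $R$ contains $\{f(x):f\in\mathcal M\}$, predict its centre.
3. Otherwise choose $p$ and $(\phi_f)$ satisfying (2), abstain, and multiply $w_f$ by $1+\eta\langle\phi_f,y-p\rangle$ for every $f\in\mathcal F$.
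4. Remove from $\mathcal M$ each $f$ with more than $m_{\max}$ misses and return to line 2.

Since $\|y-p\|\le3$, the weights stay positive. Fix $f^*\in\mathcal F$ with $\|f^*-g\|_\infty\le D+\epsilon$.

**Lemma 7.** *With probability at least $1-\delta$, $f^*$ is never removed.*

**Lemma 8.** *On every run there are at most $((q+1)m_{\max}+1)\,\Lambda(b,R)$ abstentions.*

**Proof of Theorem 6.** While $f^*$ survives, predictions are within $R$ of $f^*(x)$, and hence within $D+R+\epsilon$ of $g(x)$. The bound follows from Lemma 8 and $q+1\le2q$. ∎

**Proof of Lemma 7.** By the first part of (2), $\sum_fw_f=N$ at all times. Let $\phi_t$ be the dual vector of $f^*$ at abstention $t$, and let $m:=\sum_t\|\phi_t\|_*$, summed over the abstentions so far. The second part of (2) gives

$$\langle\phi_t,g(x_t)-p_t\rangle\ge(b-D-\epsilon)\|\phi_t\|_*=\epsilon\|\phi_t\|_*.\tag{3}$$

Therefore, with probability at least $1-\delta$, at all times

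$$\log N\ge\log w_{f^*}\overset{(a)}\ge\eta\sum_t\langle\phi_t,y_t-p_t\rangle-9\eta^2m\overset{(b)}\ge\eta\Big(\epsilon m-\frac{\epsilon m}4-\frac{2L}\epsilon\Big)-9\eta^2m=\frac{\epsilon^2m}{72}-\frac L{18}.$$

Step (a) uses $\log(1+u)\ge u-u^2$ for $|u|\le\frac12$ and $\|y_t-p_t\|\le3$. Step (b) uses (3) and Lemma 16 with $\lambda=\epsilon/2$. Thus $m\le m_{\max}$, and each miss adds one to $m$. ∎

**Proof of Lemma 8.** At an abstention, the balls of radius $R$ around the survivors' values have no common point. By Helly's theorem, this is already true for some set of at most $q+1$ survivors, which we call the witnesses. Each witness has missed at most $m_{\max}$ earlier abstentions.

Colour the abstentions in order, giving each a colour not used on any earlier abstention that one of its witnesses missed. At most $(q+1)m_{\max}+1$ colours are needed. Within a colour class, the witnesses of each abstention are within $b$ of all earlier surrogate labels. Each class is therefore a $(b,R)$-chain. ∎

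## 5 Linear Classes

In this section $V=\mathbb R$, $d\ge2$, $\mathcal X$ is the Euclidean unit ball of $\mathbb R^d$, and $\mathcal H=\{\langle\theta,\cdot\rangle:\|\theta\|_2\le1\}$. This class has an $\epsilon$-cover of size at most $(3/\epsilon)^d$.

**Theorem 9.** *Let $0<\epsilon\le D\le1/9$. Accuracy $2D+\epsilon$ on the $D$-close targets is attainable without noise with bound*

$$\Big(\frac{CD}\epsilon\Big)^{(d+1)/2}\log\frac1D.$$

*With noise it is attainable with this bound multiplied by $\epsilon^{-2}\log\frac1{\epsilon\delta}$.*

**Theorem 10.** *Let $r\ge18$, $0<D\le\frac1{2r}$ and $k:=\lceil324d/r^2\rceil$. With noise, accuracy $rD$ on the $D$-close targets is attainable with bound*

$$\frac{C\,k\,r^{2k}}{D^2}\Big(d\log\frac1D+L\Big)\log\frac1D.$$

The exponential part of the second bound is $\exp(O(d\log r/r^2))$, and the bound is polynomial at $r=18\sqrt d$. By Section 4, it remains only to estimate the length of a chain.

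**Lemma 11.** *If $0<D<1$ and $R>D$, then $\Lambda(D,R)\le\big(\frac{CR}{R-D}\big)^{(d+1)/2}\log\frac1D$.*

**Lemma 12.** *If $0<D<1$, $\rho\ge6$ and $k:=\lceil36d/\rho^2\rceil$, then $\Lambda(D,\rho D)\le k\rho^{2k}\log\frac1D$.*

**Proof of Theorems 9 and 10.** Without noise, combine Lemmas 5 and 11 with $R=D+\epsilon$. With noise, use Theorem 6 with cover radius $\epsilon/4$ and $R=D+3\epsilon/4$, and apply Lemma 11 to $\Lambda(D+\epsilon/2,R)$. The factor $d$ from the logarithm of the cover size is absorbed by enlarging $C$.

For Theorem 10, use Theorem 6 with cover radius $D/2$ and $R=2rD/3$. The accuracy is $3D/2+2rD/3\le rD$, and Lemma 12 bounds $\Lambda(2D,R)$ with $\rho=r/3$. ∎

Both lemmas start from the same observation. At step $t$ of a chain of length $n$, two members of $\mathcal H_t$ differ by more than $2R$ at $x_t$. Half the difference of their parameters is a vector $\theta_t$ with

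$$\|\theta_t\|_2\le1,\qquad\langle\theta_t,x_t\rangle>R,\qquad|\langle\theta_t,x_s\rangle|\le D\quad(s<t).\tag{4}$$

Each step cuts a cap from the set of feasible parameters. A sharp cap may have relative volume of order only $(1-D/R)^d$, but removing such a cap adds much more to the polar body. We therefore track both volumes.

Write $|K|$ for volume, $K^\circ$ for the polar of $K$, and $\omega_j$ for the volume of the Euclidean unit ball in $\mathbb R^j$. We use two published inequalities (see Schneider, 2014).

- *Blaschke–Santaló.* If $K\subset\mathbb R^j$ is a convex body symmetric about the origin, then $|K||K^\circ|\le\omega_j^2$.
- *Bourgain–Milman (1987).* There is a universal $c_0\in(0,1]$ such that $|S||S^\circ|\ge c_0^j\omega_j^2$ for every convex body $S\subset\mathbb R^j$ with the origin in its interior.

**Proof of Lemma 11.** Define

$$K_t:=\{\theta:\|\theta\|_2\le1,\ |\langle\theta,x_s\rangle|\le D\text{ for all }s\le t\},\qquad\Phi_t:=\log\frac{|K_t^\circ|}{|K_t|}.$$

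Each $K_t$ is symmetric and contains the centred ball of radius $D$. Hence $\Phi_0=0$ and $\Phi_n\le2d\log\frac1D$.

Fix $t$ and put $K:=K_{t-1}$, $K':=K_t$, $\rho:=R/D$ and $\tau:=1-1/\rho$. By (4), $\theta_t\in K$. Shrink $\theta_t$ towards the origin until $\langle\theta_t,x_t\rangle=R$. The ratios

$$\alpha:=\frac{|K\setminus K'|}{|K|},\qquad\beta:=\frac{|K'^\circ\setminus K^\circ|}{|K^\circ|}$$

are unchanged when an invertible linear map is applied to $K$ and $K'$. We may therefore assume that $\theta_t=\rho e_d$ and $K'=\{z\in K:|z_d|\le1\}$. Let $S:=\{v\in\mathbb R^{d-1}:(v,1)\in K\}$. The point $e_d$ is interior to $K$, so the origin is interior to $S$.

Apart from its base, the cone with base $S\times\{1\}$ and apex $\theta_t$ lies in $K\setminus K'$. Its height is $\rho-1\ge\tau$, so

$$|K\setminus K'|\ge\tau|S|/d.\tag{5}$$

Next let $u\in S^\circ$ and $\xi:=(\tau u,1/\rho)$. The functional $\langle\xi,\cdot\rangle$ equals 1 at $\theta_t$ and is at most $\tau+1/\rho=1$ on $S\times\{1\}$. For any $z\in K'$, convexity gives $\lambda\in(0,1]$ with $(1-\lambda)\theta_t+\lambda z\in S\times\{1\}$. It follows that $\langle\xi,z\rangle\le1$, so $\xi\in K'^\circ$.

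Since also $e_d\in K'^\circ$, this body contains the cone with base $\tau S^\circ\times\{1/\rho\}$ and apex $e_d$. Every point of $K^\circ$ has last coordinate at most $1/\rho$, because $\rho e_d\in K$. Thus

$$|K'^\circ\setminus K^\circ|\ge\tau^d|S^\circ|/d.\tag{6}$$

With $c_1:=c_0/4$ we obtain

$$\alpha\beta\overset{(a)}\ge\frac{\tau^{d+1}|S||S^\circ|}{d^2|K||K^\circ|}\overset{(b)}\ge\frac{\tau^{d+1}c_0^{d-1}\omega_{d-1}^2}{d^2\omega_d^2}\overset{(c)}\ge(c_1\tau)^{d+1}.$$

Step (a) multiplies (5) and (6), step (b) applies the two cited inequalities, and step (c) uses $\omega_d\le2\omega_{d-1}$ and $4d^2\le4^{d+1}$. Consequently

$$\Phi_t-\Phi_{t-1}=\log\frac{1+\beta}{1-\alpha}\ge\log(1+\max\{\alpha,\beta\})\ge\tfrac12(c_1\tau)^{(d+1)/2}.$$

Summing over $t$ gives $n\le4d\,(c_1\tau)^{-(d+1)/2}\log\frac1D$. Finally, $4d\le4^{(d+1)/2}$. ∎

**Proof of Lemma 12.** Put $u_t:=x_t^{\otimes k}$ and $v_t:=\theta_t^{\otimes k}$. These have norm at most one in the space of symmetric tensors, whose dimension $M\ge2$ satisfies

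$$M=\binom{d+k-1}k\le\big(e(1+d/k)\big)^k\le(e\rho^2/18)^k\le\rho^{2k}/6.$$

Let $e_1,\dots,e_M$ be an orthonormal basis. Let $G_t$ maximise the determinant over the convex hull of the matrices $D^{2k}e_ie_i^\top$ for $i\le M$ and $u_su_s^\top$ for $s<t$. The uniform mixture of the former shows that $\det G_t\ge(D^{2k}/M)^M$. Since the trace is at most one, $\det G_t\le M^{-M}$.

By (4), $v_t^\top G_tv_t\le D^{2k}$ and $\langle u_t,v_t\rangle>(\rho D)^k$. Cauchy–Schwarz then gives $u_t^\top G_t^{-1}u_t\ge\rho^{2k}\ge6M$. The matrix $(1-\frac1M)G_t+\frac1Mu_tu_t^\top$ is a candidate for $G_{t+1}$, so

$$\frac{\det G_{t+1}}{\det G_t}\ge\Big(1-\frac1M\Big)^M\Big(1+\frac{6M}{M-1}\Big)\ge\frac6e>2.$$

Hence $2^n\le D^{-2kM}$, which gives $n\le k\rho^{2k}\log\frac1D$. ∎

## 6 Non-Compact Classes

Theorem 1, applied to a cover, shows that every compact class can be learned with factor 2 for all $D$ and $\epsilon$. No other class can be learned with any factor.

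**Theorem 13.** *If $\mathcal H$ is not compact, there is an $A>0$ such that for every $D>0$ no learner has accuracy $A$ and a finite bound on the $D$-close targets, even without noise.*

**Proof.** For some $A>0$ there is an infinite subset of $\mathcal H$ whose pairwise distances exceed $2A$. We may assume $D\le A$.

At step $t$, take two members of the current subset and an input $x_t$ where they differ by more than $2A$. The unit ball of $V$ is compact, so it contains a point $p_t$ such that infinitely many members have their value at $x_t$ within $D$ of $p_t$. Keep only those members. The inputs are distinct because $D\le A$.

For each $n$, some $D$-close target equals $p_t$ at $x_t$ for all $t\le n$. For each such $t$, two $D$-close targets agree with it on $x_1,\dots,x_{t-1}$ and differ from each other by more than $2A$ at $x_t$. Any prediction is wrong for one of the two, so the learner predicts at time $t$ with probability at most $2\delta$. The expected number of abstentions is thus at least $(1-2\delta)n$ and at most $B+\delta n$. Let $n\to\infty$. ∎

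## 7 Lower Bounds

The following bounds hold for randomised learners with $V=\mathbb R$. Part 4 is the argument of Du et al. (2020) and Lattimore et al. (2020), included for comparison with Theorem 10.

**Theorem 14.**

1. *Let $N\ge3$ and $D+2\epsilon\le\frac12$. For some class of size $N$, accuracy $2D+\epsilon$ on the $D$-close targets requires $B\ge cNL/\epsilon^2$.*
2. *Let $N\ge2$, $r\in[2,3]$ and $\epsilon\le\frac18$. For some class of size $N$, the accuracy in Theorem 2 requires $B\ge cNL/(\epsilon^2(\epsilon+r-2))$.*
3. *In the setting of Theorem 9, let $n_0:=(D/4\epsilon)^{(d+1)/2}\log\frac1D$. Then $B\ge n_0/4$ without noise and $B\ge n_0L/(128\epsilon^2)$ with noise.*
4. *In the setting of Theorem 10, $B\ge\frac14\exp\big(\frac{d-1}{2r^2}\big)$, even without noise.*

One construction gives all four parts.

**Lemma 15.** *For $1\le j\le n$, let $U_j$ be an infinite set of inputs, let $h_j,-h_j\in\mathcal H$, and let $0\le D_j\le R_j<a_j\le\frac12$. Suppose that*

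$$R_j<h_j\le a_j\ \text{ on }U_j,\qquad|h_j|\le D_j\ \text{ on }U_1\cup\dots\cup U_{j-1}.$$

*Suppose a learner has accuracy $D_j+R_j$ on the $D_j$-close targets for every $j$, and has bound $B$ on the zero target. Then $B\ge n/4$ without noise, and $B\ge\frac L{32}\sum_j(a_j-D_j)^{-2}$ with noise.*

**Proof of Theorem 14.** We call the sets $U_j$ blocks. In parts 1 and 2 the class is padded arbitrarily to size $N$.

*Part 1.* Take $n=\lfloor(N-1)/2\rfloor$ disjoint blocks. Let $h_j$ equal $D+2\epsilon$ on $U_j$ and zero elsewhere, and let $\mathcal H$ contain zero and all $\pm h_j$. Apply Lemma 15 with $(D_j,R_j,a_j)=(D,D+\epsilon,D+2\epsilon)$.

*Part 2.* Put $b_0:=0$, $b_{l+1}:=(r-1)b_l+2\epsilon$ and $J:=\lceil1/(24(\epsilon+r-2))\rceil$. For $0\le l<J$ we have

$$b_{l+1}-b_l=2\epsilon(r-1)^l\le2\epsilon e^{1/24}\le3\epsilon,$$

so $b_J\le3\epsilon J\le\frac12$. Take disjoint blocks $U_{l,i}$ for $0\le l<J$ and $1\le i\le\lfloor N/2\rfloor$, ordered by increasing $l$. Let $h_i$ equal $b_{l+1}$ on each $U_{l,i}$ and zero elsewhere, and let $\mathcal H$ contain all $\pm h_i$. Apply Lemma 15, giving block $U_{l,i}$ the hypothesis $h_i$ and the parameters $(b_l,\,(r-1)b_l+\epsilon,\,b_{l+1})$. This yields $B\ge\lfloor N/2\rfloor JL/(288\epsilon^2)$.

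*Parts 3 and 4.* Let $D\le R<a\le\frac12$ and $\beta:=D/a$. For each integer $l\ge0$ with $\beta^l\ge a$, and each vector $u$ in the set given by Lemma 19, define

$$U_{l,u}:=\{\lambda\beta^{-l}u:R<\lambda\le a\},\qquad h_{l,u}:=\langle\beta^lu,\cdot\rangle.$$

All inputs and parameters lie in the unit ball. Order the blocks by increasing $l$. On its own block, $h_{l,u}$ takes values in $(R,a]$. On an earlier block its absolute value is at most $a\beta=D$, because that block has either a smaller $l$, or the same $l$ and a vector $u'$ with $|\langle u,u'\rangle|\le\beta$. So Lemma 15 applies with parameters $(D,R,a)$ and

$$n\ge(1-\beta^2)^{-(d-1)/2}\max\Big\{1,\frac{\log(1/a)}{\log(1/\beta)}\Big\}.$$

For part 3 take $R=D+\epsilon$ and $a=D+2\epsilon$. Then $1-\beta^2\le4\epsilon/D$ and $\log(1/\beta)\le2\epsilon/D$. Also $a\le3D\le\sqrt D$, so $n\ge n_0$. For part 4 take $R=(r-1)D$ and $a=rD$. ∎

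**Proof of Lemma 15.** The assumptions imply that the blocks are disjoint. Put $\Delta_j:=a_j-D_j$ and $n_j:=\lceil L/(8\Delta_j^2)\rceil$. Present $n_j$ distinct inputs from each block in turn, with independent labels in $\{-1,1\}$.

Fix a presented input $x\in U_j$ and define a target $g$ as follows.

- On the presented inputs of earlier blocks, $g=0$.
- On the inputs of $U_j$ presented before $x$, $g=h_j-D_j$.
- At $x$, $g=h_j+D_j$.
- Everywhere else, $g=h_j$.

Both $g$ and $-g$ take values in $[-1,1]$ and are $D_j$-close. Since $g(x)>R_j+D_j$, under $g$ the learner makes a non-positive prediction at $x$ with probability at most $\delta$. Let $\pi$ be the probability of this event under the zero target.

The relative entropy from a fair sign to a sign with mean $\mu$ is $-\frac12\log(1-\mu^2)$, which is at most $\mu^2$ when $|\mu|\le\frac12$. So, up to the learner's answer at $x$, the relative entropy from the zero target to $g$ is at most $(n_j-1)\Delta_j^2\le L/8$. Data processing gives

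$$\pi L-\log2\le L/8,$$

and hence $\pi\le\frac14$. The same argument with $-g$ covers non-negative predictions.

Under the zero target, the learner therefore abstains on each input with probability at least $\frac12$. With $T:=\sum_jn_j$ we get $B+\delta T\ge T/2$, so $B\ge T/4$. Without noise, take $n_j=1$. The labels before $x$ are then the same under all three targets, and the argument goes through with relative entropy zero. ∎

## 8 Conclusions

**Summary.** For finite classes, agnostic KWIK learning with the optimal factor has the same worst-case cost as realisable learning. Not knowing the approximation error costs a further factor of order $1/\epsilon$ when $r=2$, and only a constant for any fixed $r>2$. For linear classes the exponent of $1/\epsilon$ is $(d+1)/2$, and noise adds two to it. A class is learnable at all scales exactly when it is compact.

**Running time.** For real labels, Algorithm 1 needs $O(N)$ operations and hypothesis evaluations per input. Algorithm 2 stores a weight for every element of a cover. For linear classes its running time is therefore exponential in $d$, even when its sample-complexity is polynomial.

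**Future work.** Three gaps remain for linear classes. Theorem 9 and its lower bound differ by a factor $C^d$, and with noise by at most a further $\log\frac1\epsilon$. The exponent in Theorem 10 exceeds its lower bound by a factor of order $\log r$. We also do not know whether the factor $q$ in Theorem 6 is needed, or the correct rate for linear classes when $D$ is unknown.

## References

N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combinatorics, Probability and Computing*, 2009.

P. Amortila, T. Cao and A. Krishnamurthy. Mitigating covariate shift in misspecified regression with applications to reinforcement learning. *COLT*, 2024.

A. Appel and V. Kosoy. Regret bounds for robust online decision making. *COLT*, 2025.

S. Arya, G. da Fonseca and D. Mount. Polytope approximation and the Mahler volume. *SODA*, 2012.

A. Barvinok. Thrifty approximations of convex bodies by polytopes. *International Mathematics Research Notices*, 2014.

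J. Bourgain and V. Milman. New volume ratio properties for convex symmetric bodies in $\mathbb R^n$. *Inventiones Mathematicae*, 1987.

O. Bousquet, D. Kane and S. Moran. The optimal approximation factor in density estimation. *COLT*, 2019.

C. Diuk, L. Li and B. Leffler. The adaptive $k$-meteorologists problem and its application to structure learning and feature selection in reinforcement learning. *ICML*, 2009.

S. Du, S. Kakade, R. Wang and L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*, 2020.

S. Kale, A. Shaeiri and K. Talwar. Statistically optimal and near linear time hypothesis selection. arXiv:2611.30003, 2026.

T. Lattimore, M. Hutter and P. Sunehag. The sample-complexity of general reinforcement learning. *ICML*, 2013.

T. Lattimore, C. Szepesvári and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.

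L. Li, M. Littman and T. Walsh. Knows what it knows: a framework for self-aware learning. *ICML*, 2008.

M. Naszódi, F. Nazarov and D. Ryabogin. Fine approximation of convex bodies by polytopes. *American Journal of Mathematics*, 2020.

D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*, 2013.

R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*. Second edition, Cambridge University Press, 2014.

I. Szita and C. Szepesvári. Agnostic KWIK learning and efficient approximate reinforcement learning. *COLT*, 2011.

V. Vovk, A. Takemura and G. Shafer. Defensive forecasting. *AISTATS*, 2005.

D. Woodruff and T. Yasuda. High-dimensional geometric streaming in polynomial space. *FOCS*, 2022.

## A Technical Results

**Lemma 16.** *Let $\lambda>0$. At each abstention $t$, let $\phi_t$ be chosen before $y_t$ is revealed, with $\|\phi_t\|_*\le1$. With probability at least $1-\delta$, the sums over the abstentions so far satisfy, at all times,*

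$$\sum_t\langle\phi_t,g(x_t)-y_t\rangle<\frac\lambda2\sum_t\|\phi_t\|_*+\frac L\lambda.$$

**Proof.** The variable $\langle\phi_t,y_t\rangle$ lies in an interval of length $2\|\phi_t\|_*$. By Hoeffding's lemma and $\|\phi_t\|_*^2\le\|\phi_t\|_*$, the process

$$\exp\Big(\lambda\sum_t\langle\phi_t,g(x_t)-y_t\rangle-\frac{\lambda^2}2\sum_t\|\phi_t\|_*\Big)$$

is a non-negative supermartingale starting at one. By Ville's inequality it reaches $1/\delta$ with probability at most $\delta$. ∎

**Lemma 17.** *If finitely many balls in $V$, with centres $v_i$ and radii $\rho_i$, have no common point, then there are dual vectors with $\sum_i\phi_i=0$, $\max_i\|\phi_i\|_*=1$ and $\sum_i\langle\phi_i,v_i\rangle>\sum_i\rho_i\|\phi_i\|_*$.*

**Proof.** The product of the balls is compact, convex and disjoint from the diagonal subspace. Some linear functional $(\phi_i)$ therefore vanishes on the diagonal and is positive on the product. The first property says $\sum_i\phi_i=0$. The minimum of the functional over the product is $\sum_i(\langle\phi_i,v_i\rangle-\rho_i\|\phi_i\|_*)$. Rescaling gives the normalisation. ∎

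**Lemma 18.** *For every input $x$ and all positive weights, there are $p$ and $(\phi_f)$ with $\|p\|\le2$ and $\|\phi_f\|_*\le1$ that satisfy (2).*

**Proof.** Define

$$\psi(v):=\max\{\|v\|-b,0\}=\max_{\|\phi\|_*\le1}\big(\langle\phi,v\rangle-b\|\phi\|_*\big).$$

The subgradients of $\psi$ at $v$ are the maximisers on the right. If $\|p\|>2$, then $\|f(x)-p\|>1\ge\|f(x)\|$ for every $f$. So the convex function $p\mapsto\sum_fw_f\psi(f(x)-p)$ has a global minimiser with $\|p\|\le2$.

At this minimiser there are subgradients $\phi_f\in\partial\psi(f(x)-p)$ with $\sum_fw_f\phi_f=0$. They satisfy

$$\langle\phi_f,f(x)-p\rangle-b\|\phi_f\|_*=\psi(f(x)-p)\ge0.$$

If $f$ misses, this value is positive, and homogeneity forces $\|\phi_f\|_*=1$. ∎

**Lemma 19.** *For $d\ge2$ and $0<\beta<1$ there are at least $(1-\beta^2)^{-(d-1)/2}$ unit vectors in $\mathbb R^d$ whose pairwise inner products have absolute value at most $\beta$.*

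**Proof.** This is the classical covering argument. Take a maximal such set. Every unit vector $v$ then has $1-\langle u,v\rangle^2<s:=1-\beta^2$ for some member $u$. For fixed $u$ and uniform $v$, the variable $1-\langle u,v\rangle^2$ has density proportional to $z^{(d-3)/2}(1-z)^{-1/2}$ on $(0,1)$. Substituting $z=sz'$ shows that it is below $s$ with probability at most $s^{(d-1)/2}$. A union bound over $u$ finishes the proof. ∎

## B Table of Notation

| Symbol | Meaning |
|---|---|
| $g$, $\mathcal H$ | target and hypothesis class |
| $N$ | size of the class or of its cover |
| $D$, $r$ | approximation error and the factor multiplying it |
| $\delta$, $L$ | failure probability and $\log(1/\delta)$ |
| $B$ | bound on the number of abstentions |
| $q$, $d$ | dimension of the labels and of the linear class |
| $\mathcal M$ | surviving models |
| $X_i$, $S_i$ | charge to model $i$ and its running total |
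| $p_t$ | surrogate label |
| $\Lambda(D,R)$ | greatest length of a $(D,R)$-chain |
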